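# DPNS: A Noise Screening Mechanism for Differentially Private SGD with Importance Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DPIS, the importance-sampled optimizer of Wei, Bao, Xiao and Yang, comes with a formula for its Rényi privacy cost. The formula is attained, so a sharper analysis cannot lower it. Additive noise of another shape is also unpromising, since Gaussian noise is asymptotically the best additive noise for high-dimensional sums.

We propose DPNS, which lowers the cost by letting the noise depend on the data. It draws Gaussian noise, and sometimes redraws it when it is unusually well aligned with an individual gradient. At Rényi order $\alpha$, this replaces the Gaussian coefficient $\alpha/2$ by
$$\kappa_\alpha=\left(\alpha-\tfrac12\right)\left(1-\tfrac1\alpha\right)^{\alpha-1},$$
up to explicit error terms that do not depend on the dimension. We give two versions. Screening each batch is exactly unbiased and needs no further gradients. For small batches it asymptotically saves at least a quarter of the noise variance under Rényi privacy, and almost half under exact $(\epsilon,\delta)$ accounting. Screening a whole adaptive run handles large batches, where the cost falls below that of full-batch Gaussian gradient descent. A lower bound shows that $\kappa_\alpha$ is optimal in high dimension.

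## 1 INTRODUCTION

DP-SGD [2] trains a model by adding Gaussian noise to sums of clipped gradients over random batches. DPIS [1] samples each record with probability proportional to its gradient norm, and reweights the sample to remove the bias. Its main result [1, Lemma 3.1] is that an iteration satisfies $(\alpha,\tau_{\rm DPIS})$-Rényi differential privacy (RDP), with
$$\tau_{\rm DPIS}=\frac1{\alpha-1}\ln\sum_{m=0}^{\alpha}\binom\alpha m(1-q)^{\alpha-m}q^m e^{m(m-1)\mu^2/2}.\tag{1}$$
Here $q$ is the largest sampling probability, and $\mu$ is the length of a reweighted gradient in units of the noise standard deviation.

Two obstacles stand in the way of improving (1). First, it holds with equality when the differing record has a gradient of maximal norm orthogonal to all the others. Numerical accountants [8] likewise compute the exact $(\epsilon,\delta)$ guarantee of this instance. Second, for small $\delta$, no additive noise beats Gaussian noise for vector sums as the dimension grows [9].

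Our starting point is that the large terms of (1) come from a rare event, in which the noise points strongly along the gradient of the differing record. The optimizer can detect this event, because it holds both the noise and the gradients. Rejecting it outright is unsafe, since the rejection boundary of one record can reveal the presence of another. DPNS therefore lowers the acceptance probability gradually, along a staircase on which one record can move the others by at most one step.

We contribute (i) an unbiased replacement for the DPIS iteration with a finite-sample RDP bound, (ii) a proof that it also beats exact $(\epsilon,\delta)$ accounting of DPIS, (iii) a run-level mechanism whose bound subtracts an explicit amount from $T\tau_{\rm DPIS}$ over $T$ adaptive iterations, and (iv) a lower bound for arbitrary mechanisms. The table lists leading terms, with $L=\ln(1/q)$. The hypotheses appear in Section 3.

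| Quantity | DPIS, under any analysis | DPNS |
|---|---|---|
| Noise variance $\mu^{-2}$, small batches, RDP | at least $\alpha/(2L)$ | $\kappa_\alpha/L$ |
| Noise variance $\mu^{-2}$, small batches, $\delta=q^s$ | at least $(s+\frac12+\sqrt{s^2+s})/L$ | $(s+\frac12)/L$ |
| RDP cost of a run, large batches | $\frac\alpha2Tq^2\mu^2$ | $\kappa_\alpha Tq^2\mu^2$ |

## 2 PRELIMINARIES

### 2.1 Differential Privacy

Neighbor datasets differ by adding or removing one record. All datasets have at most $N$ records, where $N$ is public. A mechanism is $(\epsilon,\delta)$-DP if its output laws on any ordered pair of neighbors satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. It is $(\alpha,\tau)$-RDP if they satisfy
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}\le\tau .$$
As in [1], $\alpha\ge2$ is an integer. We write $\gamma=1-1/\alpha$.

We use the following standard facts [3, 5]. The divergence is nondecreasing in $\alpha$ and does not increase under postprocessing. Bounds on it add up under adaptive composition. The integral above is jointly convex in $(P,Q)$. If $D_\alpha(P\|Q)\le\tau$, then
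$$P(E)\le(e^\tau Q(E))^\gamma\quad\text{and}\quad P(E)\le e^\epsilon Q(E)+e^{-(\alpha-1)(\epsilon-\tau)}.\tag{2}$$

### 2.2 Importance Sampling in DPIS

Let $C$ be the clipping bound, $b$ the target batch size, and $\sigma_G$ the noise multiplier. Let $\tilde N$ and $\tilde K$ be the released estimates of the dataset size and the sum of gradient norms. As in [1, Lemma 3.1], they are given, and their release is charged separately. Put
$$q=\frac{bC}{\tilde K}<1,\qquad \mu=\frac{\tilde K}{\tilde N\sigma_GC}.$$
A record with clipped gradient $\bar g_i\in\mathbb R^d$ is sampled independently with probability $p_i=q\|\bar g_i\|/C$. We identify a batch $B$ with its multiset of directions $\bar g_i/\|\bar g_i\|$, and write $S(B)$ for their sum. Up to a public factor, DPIS releases
$$Y=\mu S(B)+Z,\qquad Z\sim\mathcal N(0,\mathbf I).\tag{3}$$
The injected variance $\sigma_G^2$ is thus proportional to $\mu^{-2}$. A *run* consists of $T$ iterations with the same $q$ and $\mu$. The gradient of a record may be any function of that record and the earlier outputs.

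### 2.3 Two Geometric Inequalities

**Lemma 2.1 (Šidák [6]).** *Let $W$ be a symmetric slab $\{z:|\langle z,u\rangle|\le x\}$, and let $K$ be a finite intersection of such slabs. A standard Gaussian $Z$ satisfies $\Pr[Z\in K\cap W]\ge\Pr[Z\in K]\Pr[Z\in W]$.*

**Lemma 2.2 (Spherical caps [7, Lemma 2.2]).** *If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $x>0$, then $\Pr[\langle y,e\rangle\ge x]\le\exp(-nx^2/(2\|y\|^2))$.*

## 3 DPNS

### 3.1 Solution Overview

Both versions of DPNS compute a score, convert it to a level $j$, and accept with probability $w_j$. A *staircase* has parameters $(x_0,a,\Delta,v)$, where $x_0>0$, $\Delta\ge a>0$ and $v\ge1$. Define
$$x_j=x_0+j\Delta,\qquad \operatorname{lev}(x)=\min\{j\ge0:x\le x_j\},\qquad\lambda=(\alpha-1)a,$$
$$h_j=\frac{(\lambda-x_j)_+^2}{2v},\qquad G_j=\frac1\alpha\sum_{i\ge0}\gamma^ih_{j+i},\qquad w_j=e^{G_j-G_0}.\tag{4}$$
The weights start at $w_0=1$, are nonincreasing, and are constant from $j=\alpha-1$ on. A maximum over no scores has level $0$. We call $G=G_0$ the *gain*. It is the amount that screening removes from the logarithm of the Rényi integral.

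**Lemma 3.1 (Size of the gain).**
$$\frac{vG}{\alpha-1}\ge\left(\frac\alpha2-\kappa_\alpha\right)a^2-ax_0-(\alpha-1)a(\Delta-a).$$
*The ratio $2\kappa_\alpha/\alpha$ decreases from $3/4$ at $\alpha=2$ to $2/e$ as $\alpha\to\infty$.*

All proofs are in Section 4.

### 3.2 Screening a Batch

Let $\bar b\ge1$ be a public bound on $\sum_ip_i$ that holds for all datasets. The choice $\bar b=\max(1,qN)$ is always valid.

**Algorithm 1 (one iteration).** Use the staircase with $x_0=\sqrt{2\ln(2\bar b)}$, $a=\Delta=\mu$ and $v=1$.

1. Sample $B$ as in DPIS.
2. Draw $Z\sim\mathcal N(0,\mathbf I)$ and compute $\ell_B(Z)=\operatorname{lev}(\max_{u\in B}|\langle Z,u\rangle|)$.
3. With probability $w_{\ell_B(Z)}$, release $\mu S(B)+Z$. Otherwise return to Step 2.

**Theorem 3.2 (Privacy cost of an iteration).** *Given the batch, the noise released by Algorithm 1 has mean zero and covariance at most $\mathbf I$. The expected number of draws is at most $e$. Let*
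$$\rho=\frac{\alpha\mu^2}2-\frac{G-\ln\alpha-1-\alpha/\bar b}{\alpha-1}\ \le\ \kappa_\alpha\mu^2+\mu x_0+4 .$$
*The iteration satisfies $(\alpha,\tau)$-RDP with*
$$\tau=\frac1{\alpha-1}\ln\left(1+\binom\alpha2q^2e^{\rho}\max\left\{(1+qe^\rho)^{\alpha-2},\,(1-q)^{-\alpha-1}\right\}\right).\tag{5}$$

The quantity $\rho$ bounds the divergence before amplification by sampling. In DPIS that divergence is $\alpha\mu^2/2$. For example, $\alpha=16$, $\mu=1$ and $\bar b=256$ give $G>15.3$ and $\rho<7.24$, against $8$ for DPIS.

**Corollary 3.3 (Noise under RDP).** *Fix $\tau_0>0$ and $c\in(0,1)$. Let $q\to0$, with $1\le qT\le e^{o(L)}$, $\ln\alpha=o(L)$ and $\ln\bar b=o(\alpha L)$. A run of DPIS is $(\alpha,\tau_0)$-RDP only if $\mu^2\le(2+o(1))L/\alpha$. A run of Algorithm 1 with $\mu^2=(1-c)L/\kappa_\alpha$ is eventually $(\alpha,\tau_0)$-RDP.*

The saving persists when DPIS is granted exact accounting.

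**Theorem 3.4 (Noise under approximate DP).** *Fix $\epsilon,c>0$ and $s\ge1$. Let $q\to0$, with $\delta=q^s$, $1\le qT\le e^{o(L)}$ and $\ln\bar b=o(L)$. A run of DPIS is $(\epsilon,\delta)$-DP only if*
$$\mu^{-2}\ge\left(s+\tfrac12+\sqrt{s^2+s}-o(1)\right)/L.$$
*A run of Algorithm 1, with the weights (8) in place of (4), is eventually $(\epsilon,\delta)$-DP at $\mu^{-2}=(s+\frac12+c)/L$. The guarantees on mean, covariance and number of draws still hold.*

The ratio of the two leading constants exceeds $1.94$ and tends to $2$ as $s$ grows. When $qN$ is bounded, the case $s=1$ corresponds to $\delta$ of order $1/N$.

### 3.3 Screening a Run

When $\alpha\mu^2$ is small, the privacy loss accumulates over many iterations, and no single noise vector looks unusual. We then screen the run as a whole. Let $\nu=q\mu\sqrt T$, and choose $\beta,\eta\in(0,1)$.

**Algorithm 2 (one run).** Put $x_0=\sqrt{2\ln(2N/\eta)}$ and $\bar n=qT+x_0\sqrt{qT}+x_0^2$. Use the staircase with $a=\nu$, $\Delta=\mu\bar n/\sqrt T$ and $v=1+(\alpha-1)q\mu^2$.

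1. Discard each record independently with probability $\beta$.
2. Run DPIS on the retained records without releasing anything. Let $Z_t$ be the noise and $\bar g_{i,t}$ the clipped gradients in iteration $t$.
3. For each retained record, compute $X_i=\frac1{C\sqrt T}\sum_t\langle Z_t,\bar g_{i,t}\rangle$.
4. If no record was sampled more than $\bar n$ times, release the outputs of the run with probability $w_{\operatorname{lev}(\max_iX_i)}$. If nothing is released, return to Step 2.

**Theorem 3.5 (Privacy cost of a run).** *Suppose $(\alpha-1)q\mu\le1$. Each attempt of Algorithm 2 is accepted with probability at least $1-\eta$. Its output is therefore within total variation $\eta$ of DPIS on the retained records. It satisfies $(\alpha,\max\{\tau_1,\ln(1/\beta)\})$-RDP, where*
$$\tau_1=T\tau_{\rm DPIS}-\frac{G-\ln\alpha+\alpha\ln(1-\eta)}{\alpha-1}.$$

**Corollary 3.6 (Large batches).** *Let $N\to\infty$, $\eta=1/N$, $\alpha\mu^2\to0$ and $(\alpha-1)q\mu\le1$. Suppose that $\alpha\nu^2$ is bounded away from zero and $\ln N=o(\min\{qT,\alpha^2\nu^2\})$. Then*
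$$T\tau_{\rm DPIS}=(1+o(1))\frac\alpha2\nu^2,\qquad\tau_1\le(1+o(1))\kappa_\alpha\nu^2 .$$

Full-batch Gaussian gradient descent with the same expected update and the same injected noise costs exactly $\alpha\nu^2/2$. Algorithm 2 goes below this value.

With $\beta=e^{-\tau_1}$, the price is the loss of an expected $e^{-\tau_1}$ fraction of the records. If $q<1-\beta$, the expected batch size can be restored by replacing $q$ with $q/(1-\beta)$. At equal budget $\tau$, the injected variance is then asymptotically $(2\kappa_\alpha/\alpha)(1-e^{-\tau})^{-2}$ times that of DPIS. This is below $1$ for $\tau\ge2.1$ and below $0.78$ for $\tau\ge4$.

### 3.4 Optimality

**Theorem 3.7 (Lower bound).** *Let $\alpha\nu\to\infty$, $n/\alpha\to\infty$ and $d/(\alpha\nu)^2\to\infty$. Let $\mathcal M$ be any mechanism on multisets of at most $n$ unit vectors in $\mathbb R^d$. Suppose that for all admissible $B$ and all unit vectors $e,u$,*
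$$\mathbb E\langle\mathcal M(B)-\nu S(B),e\rangle^2\le1,\qquad D_\alpha(\mathcal M(B+u)\|\mathcal M(B))\le\tau .$$
*Then $\tau\ge(1-o(1))\kappa_\alpha\nu^2$.*

Taking $\nu=\mu$ shows that no equally accurate way of perturbing a batch improves the coefficient $\kappa_\alpha$ in $\rho$.

The theorem also applies to whole runs, with no restriction on sampling. For constant gradients of norm $C$, the DPIS statistic $T^{-1/2}\sum_tY_t$ estimates $\nu S(D)$ with mean squared error at most $1+|D|q\mu^2$ in each direction. In the setting of Corollary 3.6, with $N/\alpha\to\infty$ and $d/(\alpha\nu)^2\to\infty$, choose $n\le N$ with $n/\alpha\to\infty$ and $n\mu^2\to0$. After rescaling, Theorem 3.7 shows that every algorithm meeting this error bound up to a factor $1+o(1)$ costs at least $(1-o(1))\kappa_\alpha\nu^2$.

**Limitations.** The gain vanishes when $\lambda\le x_0$, and our bounds can then exceed (1). One should use whichever mechanism has the smaller bound, a choice that depends only on public parameters. Algorithm 2 inspects every gradient in every iteration, as exact norm-proportional sampling does, so it forgoes the acceleration in [1, Section 3.4]. Rejected attempts and their number must remain secret. We do not show that the noise levels in Corollary 3.3 and Theorem 3.4 are optimal, or that discarding records is necessary. We report no training experiments.

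## 4 THEORETICAL ANALYSIS

### 4.1 The Staircase

**Proof of Lemma 3.1.** Let $\Pr[\Gamma=i]=\gamma^i/\alpha$ for $i\ge0$, so that $2vG=\mathbb E(\lambda-x_0-\Gamma\Delta)_+^2$. The variable $\Gamma$ has mean $\alpha-1$, variance $\alpha(\alpha-1)$ and second moment $(\alpha-1)(2\alpha-1)$. By memorylessness,
$$\mathbb E(\alpha-1-\Gamma)_+^2=\operatorname{Var}\Gamma-\gamma^{\alpha-1}\mathbb E\Gamma^2=2(\alpha-1)\left(\tfrac\alpha2-\kappa_\alpha\right).$$
Put $r=x_0+(\alpha-1)(\Delta-a)$. Considering $\Gamma\le\alpha-1$ and $\Gamma>\alpha-1$ separately gives
$$(\lambda-x_0-\Gamma\Delta)_+^2\ge(\lambda-\Gamma a-r)_+^2\ge(\lambda-\Gamma a)_+^2-2r\lambda .$$
Taking expectations proves the inequality. The last claim follows from the expansion
$$\ln\frac{\kappa_\alpha}\alpha=-1+\sum_{k\ge1}\left(\frac1{k(k+1)}-\frac1{k2^k}\right)\alpha^{-k},$$
whose coefficients are nonnegative. ∎

Both RDP bounds rest on the next lemma.

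**Lemma 4.1.** *Let $\pi$ be a finite measure, $X$ a real function, and $J,J'$ nonnegative integer functions. Suppose that $J\ge\operatorname{lev}(X)$ and $J'\le J+1$ almost everywhere, and that $\pi(X\le x)\le A\exp(-(\lambda-x)_+^2/(2v))$ for all $x$. Then*
$$\int w_J^\alpha\,w_{J'}^{1-\alpha}\,d\pi\le\alpha Ae^{-G}.$$

*Proof.* By (4), $\alpha G_j-(\alpha-1)G_{j+1}=h_j$. Since the weights are nonincreasing, the integrand is at most $w_J^\alpha w_{J+1}^{1-\alpha}=e^{h_J-G}$. For $0\le j\le\alpha-2$, the event $J=j$ implies $X\le x_j$, so it has measure at most $Ae^{-h_j}$. The event $J\ge\alpha-1$ has measure at most $A$, and $h_J=0$ on it. Each of these $\alpha$ events contributes at most $Ae^{-G}$. ∎

### 4.2 Privacy and Utility of Algorithm 1

Let $\varphi$ be the standard Gaussian density. Given $B$, the output has density $f_B/c_B$, where
$$f_B(\mu S(B)+z)=\varphi(z)\,w_{\ell_B(z)},\qquad c_B=\int f_B .$$

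**Proof of Theorem 3.2.** *Utility.* With $K_j=\{z:\ell_B(z)\le j\}$, we have
$$w_{\ell_B}=w_\infty+\sum_j(w_j-w_{j+1})\mathbf 1_{K_j}.$$
The accepted noise is thus a mixture of Gaussians conditioned on intersections of symmetric slabs, including the whole space. It is symmetric and has mean zero. By Lemma 2.1, the absolute value of each unit projection is stochastically at most $|\mathcal N(0,1)|$. This gives the covariance bound.

Let $\zeta=\Pr[|\mathcal N(0,1)|\le x_0]\ge1-1/(2\bar b)$, so that $1/\zeta\le1+1/\bar b$. Adding $u$ to $B$ intersects each $K_j$ with a slab of probability at least $\zeta$. Lemma 2.1 and $c_\emptyset=1$ give
$$c_{B+u}\ge\zeta c_B,\qquad \mathbb E\,c_B^{-1}\le\mathbb E\,\zeta^{-|B|}\le\prod_i(1+p_i/\bar b)\le e.\tag{6}$$
The second bound controls the expected number of draws. So far we have used only that the weights are positive, nonincreasing and start at $1$.

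*A fixed batch.* Let $u$ be the direction of the added record. Write $y=\mu S(B+u)+z$, and put $X=\langle z,u\rangle$, $J=\ell_{B+u}(z)$ and $J'=\ell_B(z+\mu u)$. Then $J\ge\operatorname{lev}(X)$. Also $J'\le J+1$, because the shift by $\mu u$ changes each score by at most $\mu=\Delta$. Moreover,
$$\frac{f_{B+u}(y)}{f_B(y)}=e^{\mu X+\mu^2/2}\,\frac{w_J}{w_{J'}}.\tag{7}$$
Hence $\int f_{B+u}^\alpha f_B^{1-\alpha}=\int w_J^\alpha w_{J'}^{1-\alpha}d\pi$, where $\pi$ has density
$$\varphi(z)e^{(\alpha-1)(\mu X+\mu^2/2)}=e^{\alpha(\alpha-1)\mu^2/2}\varphi(z-\lambda u).$$
The Gaussian tail bound and Lemma 4.1 bound this integral by $\alpha e^{\alpha(\alpha-1)\mu^2/2-G}$. Normalizing multiplies it by $c_B^{\alpha-1}c_{B+u}^{-\alpha}\le e^{\alpha/\bar b}c_B^{-1}$.

*Sampling.* Reveal the batch $B$ drawn from the common records, which can only increase the divergences. Let $P$ and $Q$ be the laws of $(B,Y)$ when the added record is and is not sampled. Averaging the last bound with (6) gives $D_\alpha(P\|Q)\le\rho$. Thus $R=dP/dQ$ satisfies $\mathbb E_QR^m\le e^{(m-1)\rho}$ for $2\le m\le\alpha$.

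The two neighbors produce $Q$ and $(1-p)Q+pP$ for some $p\le q$. Using $\binom\alpha m\le\binom\alpha2\binom{\alpha-2}{m-2}$, we obtain
$$\mathbb E_Q(1-p+pR)^\alpha\le1+\sum_{m=2}^\alpha\binom\alpha mq^me^{(m-1)\rho}\le1+\binom\alpha2q^2e^\rho(1+qe^\rho)^{\alpha-2}.$$
For the other direction, Taylor's theorem gives
$$(1+x)^{1-\alpha}\le1+(1-\alpha)x+\binom\alpha2(1-q)^{-\alpha-1}x^2\qquad(x\ge-q).$$
Apply this to $x=p(R-1)$, which has mean zero and second moment at most $q^2e^\rho$. This proves (5). The upper bound on $\rho$ follows from Lemma 3.1 and $(\ln\alpha+1+\alpha)/(\alpha-1)<4$. ∎

**Proof of Corollary 3.3.** Let the added record have a constant gradient of norm $C$, orthogonal to all other gradients. DPIS then costs exactly $T\tau_{\rm DPIS}$. The term $m=\alpha$ of (1) forces
$$q^\alpha\left(e^{\alpha(\alpha-1)\mu^2/2}-1\right)\le e^{(\alpha-1)\tau_0/T}-1=O(\alpha q).$$
Taking logarithms gives $\mu^2\le(2+o(1))L/\alpha$.

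For Algorithm 1, the hypotheses give $\mu x_0=o(L)$, so $qe^\rho\le q^{c-o(1)}$. The maximum in (5) tends to $1$. The total cost is therefore $O(\alpha\cdot qT\cdot qe^\rho)=o(1)$. ∎

**Proof of Theorem 3.4.** *DPIS.* Use the same instance, and test whether some $\langle Y_t,u\rangle$ exceeds $x=\sqrt{2\ln(Te^\epsilon/\delta)}$. This is the maximum test of [14, 15]. Without the record, the probability is at most $e^{-\epsilon}\delta$. With the record, it is at least $(1-1/e)\Pr[\mathcal N(0,1)>x-\mu]$, as one sees from the first iteration that samples the record. Privacy bounds this by $2\delta$, so $x-\mu\ge(1-o(1))\sqrt{2sL}$. Therefore $\mu\le\sqrt{2L}(\sqrt{s+1}-\sqrt s+o(1))$, which is the claim.

*One screened batch.* Let $\epsilon_0=(1-c')L$ for a small constant $c'>0$, and let $x_*=\epsilon_0/\mu-\mu/2$. Both $x_*$ and $\mu$ are of order $\sqrt L$, while $x_0=o(\sqrt L)$. Define
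$$w_0=1,\qquad\ln(w_j/w_{j+1})=\mu(x_*-x_j)_+ .\tag{8}$$
The trapezoid rule overestimates integrals of convex functions, so
$$\ln(1/w_\infty)\ge\tfrac12(x_*-x_0)^2+\tfrac\mu2(x_*-x_0).$$
If $X\le x_*$, then $X\le x_J$ gives $X+(x_*-x_J)_+\le x_*$, and the ratio (7) is at most $e^{\epsilon_0}$. If $X>x_*$, then $w_J=w_\infty$. By (6), we therefore have $dP/dQ\le2e^{\epsilon_0}$ outside an event of $P$-probability at most
$$\delta_0=2e\,w_\infty e^{-x_*^2/2}\le\exp\left(-\epsilon_0\left(\epsilon_0/\mu^2-\tfrac12\right)+o(L)\right)\le q^{s+c/2}.$$
The last step holds eventually if $c'$ is small enough.

*Composition.* In each iteration, replace $P$ by its conditioning on the complement of that event. This changes the run by at most $qT\delta_0=o(\delta)$ in total variation, and ensures $R\le3e^{\epsilon_0}$. The likelihood ratio $1+p(R-1)$ now lies in $[1-q,1+3q^{c'}]$ and has variance at most $3q^{1+c'}$.

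At order $\alpha'=\lceil L^2\rceil$, Taylor's theorem bounds both divergences of an iteration by $O(\alpha'q^{1+c'})$. Over $T$ iterations they sum to $o(1)$. By (2), the modified runs are $(\epsilon,o(\delta))$-indistinguishable. Undoing the modification adds $o(\delta)$. ∎

### 4.3 Privacy of Algorithm 2

Let $F(m)=e^{m(m-1)\mu^2/2}$ and $A(p)=\mathbb E\,F(\mathrm{Bin}(\alpha,p))$. Then $A(q)=e^{(\alpha-1)\tau_{\rm DPIS}}$.

**Lemma 4.2.** *We have $1\le\tau_{\rm DPIS}/(\alpha q^2\mu^2/2)\le e^{2\alpha\mu^2}$. If $(\alpha-1)q\mu\le1$ and $p\le q$, then*
$$A(p)\le A(q)\exp\left(-(\alpha-1)^2\mu^2(q^2-p^2)/2\right).$$

*Proof.* The lower bound on $\tau_{\rm DPIS}$ is Jensen's inequality. Let $m\sim\mathrm{Bin}(\alpha-1,p)$. Since $F(m+1)=F(m)e^{\mu^2m}$,
$$(\ln A)'(p)=\frac{\alpha\chi}{1+p\chi},\qquad\text{where }\ \chi=\frac{\mathbb E[F(m)(e^{\mu^2m}-1)]}{\mathbb EF(m)}.$$
Increasing functions of $m$ are positively correlated, so $\chi\ge(\alpha-1)p\mu^2$. When $(\alpha-1)p\mu\le1$, it follows that $(\ln A)'(p)\ge(\alpha-1)^2\mu^2p$. Integrating proves the second claim.

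Next, $e^{\mu^2m}-1\le\mu^2me^{\alpha\mu^2}$, and
$$\mathbb E[mF(m)]=(\alpha-1)p\,\mathbb EF(1+\mathrm{Bin}(\alpha-2,p))\le(\alpha-1)pe^{\alpha\mu^2}\mathbb EF(m).$$
Hence $(\ln A)'(p)\le\alpha(\alpha-1)p\mu^2e^{2\alpha\mu^2}$. Integrating proves the remaining bound. ∎

**Proof of Theorem 3.5.** *Acceptance.* The vectors $\bar g_{i,t}/C$ have norm at most $1$ and are determined before $Z_t$ is drawn. Thus $\mathbb Ee^{\theta X_i}\le e^{\theta^2/2}$, and $\Pr[X_i>x_0]\le\eta/(2N)$.

The number of times a record is sampled is stochastically at most $\mathrm{Bin}(T,q)$. It exceeds $qT+r$ with probability at most $e^{-r^2/(2qT+r)}$, which is at most $\eta/(2N)$ for $r=\bar n-qT$. A union bound and $w_0=1$ give acceptance probability at least $1-\eta$.

*Reduction to Lemma 4.1.* Fix the set $D$ of retained common records, and suppose for now that the added record is retained. Let $H=(Y_t,B_t)_{t\le T}$, where $B_t$ is the set of records sampled from $D$. Let $Q$ be the law of $H$ in an unscreened run on $D$. Let $P$ be the joint law of $(H,\xi)$ in an unscreened run with the added record, where $\xi_t\in\{0,1\}$ indicates whether that record is sampled.

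The added record's probability $p_t$ and direction $u_t$ are functions of the earlier outputs. With $Z_t'=Y_t-\mu S(B_t)$, the likelihood ratio of $H$ is
$$\Lambda=\prod_t\left(1-p_t+p_te^{\mu\langle Z'_t,u_t\rangle-\mu^2/2}\right).$$

Given $H$, both runs have the same gradients for the records of $D$. The run on $D$ has noise $Z'_t$, and we call its level $J'(H)$. The other run has noise $Z_t=Z'_t-\mu\xi_tu_t$, and we call its level $J(H,\xi)$. Let $X$ be the score of the added record, so that $J\ge\operatorname{lev}(X)$. Let $I$ indicate that $\sum_t\xi_t\le\bar n$. When $I=1$, each common score differs between the runs by at most $\Delta$, so $J'\le J+1$.

Let $I_D(H)$ indicate that no record of $D$ is sampled more than $\bar n$ times. With respect to $Q$, the accepted transcripts have densities
$$Q_*=I_D\,w_{J'}/c_0,\qquad P_*=I_D\,\Lambda\,\mathbb E_P[Iw_J\mid H]/c_1,$$
where $c_0,c_1\in[1-\eta,1]$. The conditional Jensen inequality gives
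$$e^{(\alpha-1)D_\alpha(P_*\|Q_*)}\le(1-\eta)^{-\alpha}\,\mathbb E_P\left[\Lambda^{\alpha-1}I\,w_J^\alpha w_{J'}^{1-\alpha}\right].\tag{9}$$

*The tilted score.* We claim that for $\theta\ge0$,
$$\mathbb E_P\left[\Lambda^{\alpha-1}e^{-\theta X}\right]\le A(q)^Te^{-\lambda\theta+v\theta^2/2}.\tag{10}$$
Condition on the past of one iteration. Put $r=p/q$ and $\vartheta=\theta/\sqrt T$. The variable $x=\langle Z,u\rangle$ is standard normal and independent of $\xi$, and the score increases by $rx/\sqrt T$. Expanding the power with an independent $m\sim\mathrm{Bin}(\alpha-1,p)$ gives
$$\mathbb E\left[\left(1-p+pe^{\mu x+\mu^2\xi-\mu^2/2}\right)^{\alpha-1}e^{-\vartheta rx}\right]=e^{\vartheta^2r^2/2}\,\mathbb E\left[F(m+\xi)e^{-\vartheta r\mu m}\right].$$
The first factor in the last expectation increases with $m$, and the second decreases. The expression is therefore at most
$$e^{\vartheta^2r^2/2}A(p)\left(1-p+pe^{-\vartheta r\mu}\right)^{\alpha-1}\le A(p)e^{-\omega r^2},\qquad\omega=(\alpha-1)q\mu\vartheta-\frac{v\vartheta^2}2 .$$
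Here we used $1-e^{-y}\ge y-y^2/2$ and $r^3\le r^2$. Since $\omega\le(\alpha-1)^2q^2\mu^2/2$, Lemma 4.2 gives $A(p)e^{-\omega r^2}\le A(q)e^{-\omega}$. This bound does not depend on the past. Iterating it $T$ times proves (10).

*Conclusion.* Markov's inequality in (10), with $\theta=(\lambda-x)_+/v$, verifies the hypothesis of Lemma 4.1 for $\pi=\Lambda^{\alpha-1}I\,P$ and $A=A(q)^T$. With (9), this yields $D_\alpha(P_*\|Q_*)\le\tau_1$.

After Step 1, the laws to compare are $Q_*$ and $\beta Q_*+(1-\beta)P_*$. The divergence of the mixture from $Q_*$ is at most $\tau_1$ by convexity. The reverse divergence is at most $\ln(1/\beta)$, because the mixture is at least $\beta Q_*$. Averaging over $D$ preserves both bounds. ∎

**Proof of Corollary 3.6.** The first claim follows from Lemma 4.2. The hypotheses give $v\to1$, $x_0=o(\alpha\nu)$ and $\Delta/\nu\to1$. By Lemma 3.1,
$$G/(\alpha-1)\ge(\alpha/2-\kappa_\alpha)\nu^2-o(\alpha\nu^2).$$
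Finally, $\alpha^2\nu^2$ tends to infinity and is at least a constant times $\alpha$. Hence $\ln\alpha-\alpha\ln(1-\eta)=o(\alpha^2\nu^2)$. ∎

### 4.4 The Lower Bound

We add records along a slowly turning path. Each turn introduces a direction that the mechanism could not have known before.

**Proof of Theorem 3.7.** Passing to subsequences, we may assume that $\alpha$ is constant or tends to infinity. In the first case, set $k=\alpha-1$ and $g=1$. In the second, fix an integer $k\ge1$ and set $g=\lfloor\alpha/k\rfloor$. In both cases, $r=g\nu\to\infty$ and $d/r^2\to\infty$. Fix an integer $m\ge1$.

*The path.* Let $e_1,\dots,e_m$ be a uniformly random orthonormal family. Define unit vectors
$$u_1=e_1,\qquad u_j=\frac{ku_{j-1}+\sqrt{2k+1}\,e_j}{k+1}\quad(2\le j\le m),$$
and $u_j=u_m$ for $m<j\le m+k$. Let $B_j$ contain $g$ copies of each of $u_1,\dots,u_j$. Eventually $|B_{m+k}|\le n$. Telescoping gives
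$$\nu S(B_{m+k})=r\Big((k+1)e_1+\sqrt{2k+1}\sum_{j=2}^me_j\Big).$$

*The events.* Put $\eta=(r/\sqrt d+1/r)^{1/2}$, which tends to zero, and $x=r\sqrt{2k+1}-\sqrt r$. Define
$$E_j=\left\{y:\|y\|^2\le(1+\eta)d,\ \ \langle y,e_i\rangle\ge x\ \text{ for all }i\le\min(j,m)\right\}.$$
Let $a_j=\Pr[\mathcal M(B_j)\in E_j]$, where the probability includes the random family. The accuracy assumption and Markov's inequality give
$$a_{m+k}\ge1-\frac{(\sqrt d+(m+k)r)^2}{(1+\eta)d}-\frac mr=\eta-O(\eta^2).$$
As $\eta\ge r^{-1/2}$, we have $\ln(1/a_{m+k})=o(r^2)$.

For $j\le m$, condition on $e_1,\dots,e_{j-1}$ and on $\mathcal M(B_{j-1})$. The vector $e_j$ is still uniform on the unit sphere of the orthogonal complement. Lemma 2.2 gives
$$\Pr[\mathcal M(B_{j-1})\in E_j]\le a_{j-1}e^{-V},\qquad V=\frac{(d-m)x^2}{2(1+\eta)d}=(1-o(1))\left(k+\tfrac12\right)r^2 .$$

*The recursion.* By the first inequality in (2), adding one record leaves at least a $\gamma$ fraction of the quantity $\ln(1/\Pr[\mathcal M\in E])+(\alpha-1)\tau$. By Jensen's inequality, this remains true for probabilities averaged over the random family. Thus $U_j=\ln(1/a_j)+(\alpha-1)\tau$ satisfies $U_0\ge0$ and
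$$U_j\ge\gamma^g(U_{j-1}+V)\quad(j\le m),\qquad U_j\ge\gamma^gU_{j-1}\quad(j>m).$$
It follows that
$$(\alpha-1)\tau+o(r^2)\ge V\gamma^{gk}\sum_{i=1}^m\gamma^{gi}.$$

For constant $\alpha$, this reads $\liminf\tau/\nu^2\ge\kappa_\alpha(1-\gamma^m)$, and we let $m\to\infty$. For $\alpha\to\infty$, it reads
$$\liminf\frac{\tau}{\alpha\nu^2}\ge\frac{k+1/2}{e\,k^2}\sum_{i=1}^me^{-i/k}.$$
Letting $m\to\infty$ and then $k\to\infty$ gives $1/e=\lim\kappa_\alpha/\alpha$. ∎

## 5 RELATED WORK

Formula (1) is due to Wei et al. [1], who build on the analysis of the sampled Gaussian mechanism by Mironov, Talwar and Zhang [4]. Our binomial expansions follow the same route. Fay, Mair and Sjölund [10] optimize importance sampling probabilities under pure privacy. Räisä, Jälkö and Honkela [11] and Kalinin [12] study how the effective Gaussian noise depends on the sampling rate. Dong and Özgür [13] improve on Poisson sampling by balancing participation. These works change the sampling, whereas we change the noise.

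Wei, Bienstock and Polychroniadou [9] prove that Gaussian noise is asymptotically optimal among additive mechanisms, and find improvements in low dimension. Our noise depends on the gradients, so their theorem does not cover it. Chua et al. [14] and Ertan and van Dijk [15] bound the privacy of Gaussian DP-SGD from below through the maximum test, which we borrow for Theorem 3.4.

Other work filters records or stops the computation. Feldman and Zrnic [16] retire records that have used up individual budgets. Taylor, Vippathalla and Coon [17] filter by realized leakage. Modi et al. [18] remove suspicious records, which improves audited privacy while keeping the provable bound of DP-SGD.

Several of our ingredients have precedents. The inner-product score is the statistic of tracing attacks [19]. PrivUnit [20] shapes an output law along a private direction in the local model. Staircase-shaped densities appear in optimal scalar additive noise [21]. Combining high-dimensional instances with group privacy is a standard lower-bound method [22]. We know of no published work that contains the weights (4), their application to adaptive importance-sampled runs, or the constant $\kappa_\alpha$.

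## 6 CONCLUSION

The privacy cost of DPIS is exact for Gaussian noise, but it can be lowered by screening that noise against the gradients. Screening replaces the coefficient $\alpha/2$ by $\kappa_\alpha$ in any dimension, for small batches one iteration at a time and for large batches over a whole run. In high dimension, no equally accurate mechanism achieves a smaller coefficient. It remains open whether a run can be screened efficiently without discarding records, and whether the sampling randomness of other records permits further savings for small batches.
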